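# Regularisation of large Gaussian correlation matrices that never loses to the sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple testing (MT) estimator of a large correlation matrix improves greatly on the sample correlation matrix under sparsity, but can otherwise be worse by a factor of order $\log N$. This paper asks whether the gain can be had without the loss. We consider $T$ independent Gaussian observations on $N\ge3$ variables and squared Frobenius loss, with $T$ above a sufficiently large multiple of $\log N$. We construct a safeguard that can be attached to any estimator. The safeguarded estimator has strictly smaller finite-sample risk than the sample correlation matrix at every positive definite covariance matrix. Suppose also that $\log N=o(T)$ and that the largest eigenvalue of the population correlation matrix is $o(N/\sqrt{\log T})$. It then attains the risk that the original estimator has on the first $(1-o(1))T$ observations, up to a factor $1+o(1)$ and a remainder $N^2T^{-10}$. We show that the order $N/\sqrt{\log T}$ is sharp. For matrices with at most $m_N$ non-zero correlations per row, where $(m_N+1)\log^3(NT)=o(N)$, the safeguarded MT estimator equals the full-sample MT estimator with probability tending to one. The absolute constants in the construction are not evaluated.

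**JEL Classifications:** C13, C44, C58

**Keywords:** Sparse correlation matrices, Multiple testing, Shrinkage, Risk dominance, Cross-sectional dependence

## 1 Introduction

Regularised estimators of large covariance and correlation matrices are usually justified on a restricted class of population matrices. Thresholding is accurate under sparsity (Bickel and Levina (2008); Cai and Liu (2011); Cai and Zhou (2012)). The MT estimator of Bailey, Pesaran and Smith (2014, 2019, BPS) retains only the statistically significant sample correlations, and has squared Frobenius error of order $m_NN/T$ when the non-zero correlations are few and bounded away from zero. The corresponding figure for the sample correlation matrix, $\hat R$, is $N^2/T$. When there are many small correlations, however, MT is worse than $\hat R$.

Shrinkage appears to offer protection (Ledoit and Wolf (2004); Schäfer and Strimmer (2005)). Corollary 1 of BPS (2014) shows that shrinking $\hat R$ towards the identity with the optimal weight lowers the risk whatever the population matrix. But that weight is unknown. The two results of BPS therefore raise a question: can one feasible estimator have both the accuracy of MT under sparsity and a guaranteed improvement on $\hat R$ everywhere?

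There is reason to doubt it. In regressions of fixed dimension, Leeb and Pötscher (2008) show that every estimator which detects zero coefficients consistently has unbounded maximal risk relative to least squares. The closest positive results concern a normal mean. George (1986) and Leung and Barron (2006) combine several targets while controlling the risk everywhere, and Zhou and Hwang (2005) construct thresholding estimators that dominate the usual one. These arguments rely on Stein's unbiased estimate of risk. Finite-sample dominance results for covariance matrices, such as Haff (1980) and Dey and Srinivasan (1985), concern other losses and do not carry over to correlations. Hansen (2016) treats general parametric models, but asymptotically and in fixed dimension. To our knowledge, no published estimator of a correlation matrix has both properties.

In this paper we answer the question for arbitrary regularisation methods, under Gaussian sampling. The estimator we construct dominates $\hat R$ in finite samples, with no restriction on the population correlation matrix $R$. It preserves the accuracy of the chosen method whenever the largest eigenvalue of $R$ is small relative to $N/\sqrt{\log T}$. We also prove a converse. If larger eigenvalues are allowed, there are sets of matrices on which some estimator has risk $o(N^2/T)$, while every estimator that dominates $\hat R$ has maximal risk of order $N^2/T$.

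The construction has two parts. The first is a test, based on a few held-out observations, of whether the regularised estimate is closer to $R$ than $\hat R$ is. Estimation of a loss by sample splitting is used by Robins and van der Vaart (2006), our statistic is of the type studied by Li and Chen (2012), and Trippe, Deshpande and Broderick (2023) also switch estimates only when a smaller loss can be certified. A test sometimes errs, so it does not by itself deliver dominance. The second part is a small correction to $\hat R$ whose gain exceeds the cost of those errors at every $R$. We find it by solving a differential inequality of the kind used by Brown (1979) and Ghosh and Sinha (1981).

Section 2 sets out the model. Section 3 defines the safeguard, gives its properties and applies it to MT. Section 4 contains the converse, and Section 5 concludes. All proofs are in Appendix A.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=tr(A'B)$, and $|v|$ for the Euclidean norm. The correlation matrix associated with $A$ is $\mathrm{corr}(A)$, a vector of ones is $\mathbf 1$, and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

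## 2 Risk comparisons with the sample correlation matrix: Some preliminaries

Let $x_1,\dots,x_T$ be independent $N(\mu,\Sigma)$ vectors and put $n=T-1$. The vectors
$$y_t=\frac{x_1+\dots+x_t-t\,x_{t+1}}{\sqrt{t(t+1)}},\qquad t=1,\dots,n,$$
are equivalent to the demeaned data, and $y_1,\dots,y_j$ are equivalent to the first $j+1$ observations, demeaned.

**Assumption 1** *The vectors $y_1,\dots,y_n$ are independent $N(0,\Sigma)$, where $\Sigma$ is an $N\times N$ positive definite matrix and $N\ge3$.*

An estimator is any function of $y_1,\dots,y_n$. We set $R=\mathrm{corr}(\Sigma)=(\rho_{ij})$ and $\hat R=\mathrm{corr}(\sum_ty_ty_t')=(\hat\rho_{ij})$. The risk of an estimator $\delta$ is
$$\mathcal R(\delta)=E\|\delta-R\|_F^2 .$$
The natural scale for errors is $u=N/\sqrt n$, since $\mathcal R(\hat R)\le Cu^2$ for every $R$.

**Definition 1** *An estimator $\delta$ is safe if $\mathcal R(\delta)\le\mathcal R(\hat R)$ for every positive definite $\Sigma$.*

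The MT estimator with the Bonferroni correction, $\tilde R_{MT}$, has unit diagonal and off-diagonal elements
$$\hat\rho_{ij}\,I\left(\sqrt T|\hat\rho_{ij}|>b_N\right),\qquad b_N=\Phi^{-1}\left(1-\frac p{2f(N)}\right).\tag{1}$$
Here $p\in(0,1)$ is fixed, and $f(N)$ equals $N-1$ or $N(N-1)/2$ according as the tests are run by row or on the full matrix.

This estimator is not safe. Let every correlation equal $b_N/(2\sqrt T)$, with $T>b_N^2$. By Chebyshev's inequality each is retained with probability at most $C/b_N^2$, so that
$$\mathcal R(\tilde R_{MT})\ge\left(1-\frac C{b_N^2}\right)\frac{N(N-1)b_N^2}{4T}.$$
For large $N$ this exceeds $\mathcal R(\hat R)$ by a factor of order $\log N$.

## 3 Safeguarding a regularised estimator

The procedure has an accuracy parameter $\varepsilon$ and a confidence parameter $\ell$. The constants $c_1$ and $C_1$ below are absolute, with $c_1$ sufficiently small and $C_1$ sufficiently large.

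**Assumption 2** *The parameters satisfy $0<\varepsilon\le1/10$, $\ell\ge\log n$ and $n\ge C_1(\varepsilon^{-3}\ell+\log N)$.*

Put $n_2=\lceil\varepsilon n\rceil$ and $n_1=n-2n_2$, so that $n_1\ge n/2$. The first $n_1$ vectors form the training sample. The others form two validation samples of size $n_2$.

Let $\tilde R$ be the estimator to be safeguarded, and let $\check R$ be an estimator computed from the training sample only. Both are symmetric with elements in $[-1,1]$, and are otherwise arbitrary. One may take $\tilde R=\check R$, or apply the same method to the full sample and to the training sample.

Divide each variable by its root mean square in the training sample. Let $S_1$ and $S_2$ be the second moment matrices of the two validation samples after this scaling, and define
$$U=\langle S_1-\check R,\;S_2-\check R\rangle,\qquad \omega=c_1\varepsilon^3\ell^{-1/2}.$$
The statistic $U$ estimates the loss of $\check R$. We accept $\tilde R$ on the event
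$$\mathcal A=\left\{\|\hat R\|\le\omega N\right\}\cap\left\{\|\tilde R-\check R\|_F+\sqrt{U_+}\le(1-2\varepsilon)u\right\}.\tag{2}$$
The first condition screens out strong common factors. In their absence the error of $\hat R$ is close to $u$, and the second condition checks that the error of $\tilde R$ is smaller.

When $\mathcal A$ fails we use a reserve estimator. Lemma 1 in Appendix A constructs a fixed bounded function $G$ that maps the three correlations of three variables to $\mathbb R^3$. For a triple of variables $\tau$, let $G^\tau$ be the symmetric $N\times N$ matrix that holds the value of $G$ at the sample correlations of $\tau$ in the corresponding positions, and is zero elsewhere. For a small absolute constant $c_0$, set
$$\hat R^\circ=\hat R-\frac{c_0}{n(N-2)}\sum_\tau G^\tau.\tag{3}$$
This changes each sample correlation by at most $C/n$. The safeguarded estimator is
$$\hat R_S=\tilde R\,I(\mathcal A)+\hat R^\circ\,I(\mathcal A^c).\tag{4}$$
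If a positive semi-definite estimate is required, $\hat R_S$ can be projected on the convex set of correlation matrices. This cannot increase its loss.

### 3.1 Theoretical properties of the safeguarded estimator

**Theorem 1 (Dominance)** *Under Assumptions 1 and 2, for every choice of $\tilde R$ and $\check R$,*
$$\mathcal R(\hat R_S)<\mathcal R(\hat R)\quad\text{for every positive definite }\Sigma.$$

**Proof.** See Appendix A. ■

**Theorem 2 (Preservation of accuracy)** *There is an absolute constant $c_2>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$\|R\|\le c_2\,\varepsilon^3N/\sqrt\ell.\tag{5}$$
*Let $V=\|\tilde R-\check R\|_F+\|\check R-R\|_F$ and $\pi_V=\Pr[V>(1-3\varepsilon)u]$. Then*
$$\Pr(\hat R_S\ne\tilde R)\le\pi_V+e^{-10\ell},\qquad \mathcal R(\hat R_S)\le\mathcal R(\tilde R)+u^2\left(2\pi_V+e^{-10\ell}\right).\tag{6}$$
*If $\tilde R=\check R$, then also*
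$$\mathcal R(\hat R_S)\le(1+15\varepsilon)\min\left\{\mathcal R(\check R),u^2\right\}+u^2e^{-10\ell}.\tag{7}$$

**Proof.** See Appendix A. ■

Condition (5) does not require sparsity. With $\varepsilon$ fixed and $\ell=\log n$, it covers $\|R\|=O(N^\alpha)$ for any $\alpha<1$, provided that $\log T=o(N^{2-2\alpha})$. Inequality (7) applies equally to thresholding, to linear or nonlinear shrinkage, and to combinations of them. The choice $\ell=\log(Nn)$ makes its remainder negligible even relative to $1/T$.

### 3.2 Application to the MT estimator

For MT, the validation observations need not be withheld from the final estimate.

**Corollary 1** *Let $\tilde R=\tilde R_{MT}$, and let $\check R$ be given by (1) applied to the first $n_1+1$ observations. Take $\varepsilon=1/10$ and $\ell=\log(Nn)$, and suppose that Assumptions 1 and 2 hold. Then $\hat R_S$ is safe. If $R$ has at most $m_N$ non-zero off-diagonal elements in each row and $(m_N+1)\ell^3\le c_pN$, then*
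$$\Pr(\hat R_S\ne\tilde R_{MT})\le\frac{C_p(m_N+1)\ell^3}{N^2},\qquad \mathcal R(\hat R_S)\le\mathcal R(\tilde R_{MT})+\frac{C_p(m_N+1)\ell^3}{T},$$
*where $c_p$ and $C_p$ are positive constants depending only on $p$.*

**Proof.** See Appendix A. ■

For $m_N\ge1$, the additional risk is a fraction $O(\ell^3/N)$ of the rate $m_NN/T$. No lower bound on the non-zero correlations is needed. Under the sparsity condition of the corollary, $\hat R_S$ recovers the support of $R$ with probability tending to one whenever MT does. Hence the conflict between support recovery and maximal risk, found by Leeb and Pötscher (2008) in fixed dimension, does not arise here.

## 4 The limit on cross-sectional dependence

Theorem 1 holds for every $R$, whereas Theorem 2 restricts the largest eigenvalue. The next result shows that no safe estimator can avoid such a restriction.

**Theorem 3 (Lower bound)** *Suppose that Assumption 1 holds, $n\ge C$, and $q$ is an integer with $2\le q\le\min(N,\sqrt{\log n})$. There are a finite set $\mathcal S$ of positive definite covariance matrices, each with $\|R\|\le3N/q$, and an estimator $\check R$ based on $y_1,\dots,y_{\lceil n/2\rceil}$, such that*
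$$\max_{\Sigma\in\mathcal S}\mathcal R(\check R)\le C\frac{q^2}{\log n}u^2,$$
*while every safe estimator $\delta$ satisfies*
$$\max_{\Sigma\in\mathcal S}\mathcal R(\delta)\ge cu^2.$$

**Proof.** See Appendix A. ■

The matrices in $\mathcal S$ describe $q$ groups of nearly identical variables, and lie on a fine grid. An unrestricted estimator can identify the grid point. A safe estimator must stay close to $\hat R$ on average, and the grid is too dense for all its points to be exceptions. The argument combines the Bayes method of Blyth (1951) with a change of measure as in Brown and Low (1996). It is a quantitative relative of Le Cam's (1953) theorem on superefficiency.

**Corollary 2 (The critical order)** *Suppose that Assumption 1 holds and that $N,T\to\infty$ with $\log N=o(T)$. Let $\mathcal C$ be the class of positive definite $\Sigma$ with $\|R\|\le\theta$, where $\theta=\theta_{N,T}\ge3$.*

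*(i) If $\theta\sqrt{\log T}/N\to0$, there is a sequence $n_1=(1-o(1))n$ with the following property. For every estimator $\check R$ based on $y_1,\dots,y_{n_1}$ there is, for large $T$, a safe estimator $\delta$ such that, uniformly on $\mathcal C$,*
$$\mathcal R(\delta)\le(1+o(1))\mathcal R(\check R)+N^2T^{-10}.$$

*(ii) If $\theta\sqrt{\log T}/N\to\infty$, there is a subset of $\mathcal C$ on which an estimator based on half of the sample has maximal risk $o(N^2/T)$, while every safe estimator has maximal risk at least $cN^2/T$.*

**Proof.** See Appendix A. ■

## 5 Concluding remarks

Under Gaussian sampling and Frobenius loss, a regularised correlation estimator can be modified so that it has lower risk than the sample correlation matrix at every positive definite covariance matrix. The modification costs a vanishing fraction of the observations and a negligible remainder, provided that the largest eigenvalue is $o(N/\sqrt{\log T})$. This order cannot be increased. For sufficiently sparse matrices the modification leaves the MT estimate unchanged with high probability.

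The results have limitations. The constants $c_0$, $c_1$, $C_1$ and those defining $G$ are absolute but have not been evaluated, and we report no simulations. A procedure for samples of the size considered by BPS would require that further work. Exact dominance uses normality and independence over time, and we make no claim for other distributions or other norms.

## Appendix A Mathematical proofs

### A.1 Lemmas and proofs for the reserve estimator

For three variables write $\rho=(\rho_1,\rho_2,\rho_3)'=(\rho_{23},\rho_{13},\rho_{12})'$, and let $\{i,j,k\}=\{1,2,3\}$. Put
$$a_i=1-\rho_i^2,\qquad w=a_1a_2a_3,\qquad d=1-|\rho|^2+2\rho_1\rho_2\rho_3 .$$
Thus $d$ is the determinant of the correlation matrix. Let $\mathcal E$ be the compact set of all correlation vectors $\rho$, including singular ones.

The leading term of the bias of $\hat\rho_i$ is $-\rho_ia_i/(2n)$ (Soper et al. (1917)). The leading term of the covariance matrix of $\hat\rho$ is $\Omega/n$, where (Pearson and Filon (1898))
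$$\Omega_{ii}=a_i^2,\qquad\Omega_{ij}=\rho_ka_ia_j-\tfrac12\rho_i\rho_jd .$$
For a vector field $G$ define
$$\mathcal LG=\sum_{i,j=1}^3\Omega_{ij}\partial_jG_i-\frac12\sum_{i=1}^3\rho_ia_iG_i .$$
For a scalar function $f$ we have
$$\mathcal L(fG)=f\,\mathcal LG+G'\Omega\nabla f.\tag{A.1}$$

Let $h=\nabla\log w$, so that $h_i=-2\rho_i/a_i$. Direct multiplication gives
$$(\Omega\nabla d)_i=-d\left[(\rho_i+2\rho_j\rho_k)a_i+\rho_id\right],\tag{A.2}$$
$$(\Omega h)_i=-2a_i(\rho_i+2\rho_j\rho_k)+\rho_id\left(\frac{\rho_j^2}{a_j}+\frac{\rho_k^2}{a_k}\right),\qquad\mathcal Lh=-6-|\rho|^2\ge-9.\tag{A.3}$$
Also $\partial_kd=-2(\rho_k-\rho_i\rho_j)$ and $a_ia_j-d=(\rho_k-\rho_i\rho_j)^2$.

The matrix $\Omega$ is positive semi-definite on $\mathcal E$, with $\|\Omega\|\le3$, and is positive definite when $d>0$. When $d=0$ and $w>0$, it equals the $3\times3$ correlation matrix multiplied on both sides by $\mathrm{diag}(a_i)$, and so has rank two. By (A.2) its null space is then spanned by $\nabla d\ne0$.

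**Lemma 1** *There are an integer $K\ge2$ and a $C^3$ vector field $G_0$, which vanishes on $\mathcal E\cap\{w<c\}$, such that the polynomial field $w^Kh$ and $G=w^Kh+G_0$ satisfy*
$$\mathcal LG\ge w^K\quad\text{on }\mathcal E\cap\{w>0\}.$$

**Proof.** Let $\rho^*=-\frac12\mathbf 1$, $\zeta=\rho-\rho^*$, $s=\mathbf 1'\zeta$ and $\zeta_\perp=\zeta-\frac s3\mathbf 1$. Represent $\rho_i=v_j'v_k$ by unit vectors, and put $v=v_1+v_2+v_3$. Then $|v|^2=2s$ and $2\zeta_i=v'(v_j+v_k-v_i)$. Hence $|\zeta|^2\le14s$ on $\mathcal E$.

*Step 1: a field near $\rho^*$.* Expanding at $\rho^*$ and using (A.2),
$$d=\tfrac32s+O(|\zeta|^2),\qquad\Omega\mathbf 1=\tfrac9{16}\zeta_\perp+O(|\zeta|^2),\qquad\mathbf 1'\Omega\nabla d=\tfrac92s^2+O(|\zeta|^3).$$
Since $\mathbf 1'\Omega\mathbf 1\ge|\Omega\mathbf 1|^2/3$, it follows that on $\mathcal E$ near $\rho^*$
$$(\mathbf 1+\nabla d)'\Omega\mathbf 1\ge c|\zeta|^2-C|\zeta|^3\ge0 .$$
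Let $\gamma=-\mathbf 1-\nabla d$. At $\rho^*$ we have $\Omega_{ii}=9/16$ and $\Omega_{ij}=-9/32$, which give
$$\mathcal L\gamma(\rho^*)=-\tfrac9{16}+\tfrac{27}{32}>0 .$$
By (A.1),
$$\mathcal L\left[(\eta-s)_+^5\gamma\right]=(\eta-s)_+^5\,\mathcal L\gamma+5(\eta-s)_+^4(\mathbf 1+\nabla d)'\Omega\mathbf 1 .$$
For small $\eta>0$ this is non-negative on $\mathcal E$ and positive at $\rho^*$, and the field vanishes on $\mathcal E$ outside a small neighbourhood of $\rho^*$.

Changing the sign of one variable changes the signs of two of the $\rho_i$. This map preserves $\mathcal E$ and commutes with $\mathcal L$. Let $G_a$ be the sum of the above field and its three images. Then $\mathcal LG_a\ge0$ on $\mathcal E$, with strict inequality on the four-point set
$$\mathcal M=\left\{\rho:\ |\rho_i|=\tfrac12\text{ for all }i,\ \rho_1\rho_2\rho_3<0\right\}.$$

*Step 2: a field joining $\rho^*$ to the origin.* Let $\phi=2-s-B|\zeta_\perp|^2$ and $\mathcal D=\mathcal E\cap\{\phi\ge0\}$. Note that $\phi(0)=1/2$. As $B\to\infty$, $\mathcal D$ shrinks to the segment $\{t\mathbf 1:-\frac12\le t\le\frac16\}$, on which $d$ vanishes only at $\rho^*$. Fix $B$ so large that $w\ge c$ on $\mathcal D$, and $\mathbf 1'\nabla d>0$ on $\mathcal D\cap\{d=0\}$.

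Suppose that $\Omega\nabla\phi=0$ at a point of $\mathcal D$. Since $\nabla\phi=-\mathbf 1-2B\zeta_\perp\ne0$, we must have $d=0$ and $\nabla\phi=-\lambda\nabla d$ for some $\lambda$. Summing the coordinates gives $\lambda>0$. Subtracting two coordinates gives
$$(\rho_i-\rho_j)\left[B+\lambda(1+\rho_k)\right]=0 .$$
Hence all the $\rho_i$ are equal and $\rho=\rho^*$. Thus $\nabla\phi'\Omega\nabla\phi>0$ on $\mathcal D\setminus\{\rho^*\}$.

Let $\mathcal U$ be a relatively open neighbourhood of $\rho^*$ in $\mathcal E$, not containing $0$, on which $\mathcal LG_a\ge c$. For $G_b=\phi_+^J\nabla\phi$,
$$\mathcal LG_b=\phi_+^{J-1}\left[J\,\nabla\phi'\Omega\nabla\phi+\phi\,\mathcal L\nabla\phi\right].$$
By compactness we can fix $J\ge5$ so that this is non-negative on $\mathcal E\setminus\mathcal U$ and positive at $0$. For large $A$, the field $G_c=G_b+AG_a$ then satisfies $\mathcal LG_c\ge0$ on $\mathcal E$, with strict inequality on $\mathcal M\cup\{0\}$.

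*Step 3: the rest of $\mathcal E$.* By (A.1) and (A.3),
$$\mathcal L(w^Kh)\ge w^K(K\,h'\Omega h-9).$$
If $d>0$, then $h'\Omega h=0$ only at $\rho=0$. If $d=0$ and $w>0$, then (A.3) gives $h'\Omega h=4(1+8\rho_1\rho_2\rho_3)$. This vanishes only if $\rho_1\rho_2\rho_3=-1/8$ and $|\rho|^2=3/4$, which by the arithmetic-geometric mean inequality means $\rho\in\mathcal M$.

Next suppose that $w>0$ and $a_i\le1/4$ for some $i$. Use $d\le a_ia_j$, $d\le a_ia_k$ and $2\rho_1\rho_2\rho_3\ge\rho_j^2+\rho_k^2-a_i$ in (A.3) to obtain
$$-\frac{\rho_i(\Omega h)_i}{a_i}\ge2\rho_i^2+4\rho_1\rho_2\rho_3-\rho_j^2-\rho_k^2\ge2-4a_i\ge1 .$$
The Cauchy–Schwarz inequality gives $(\Omega h)_i^2\le a_i^2\,h'\Omega h$, and hence $h'\Omega h\ge1$.

Let $\mathcal V$ be a relatively open neighbourhood of $\mathcal M\cup\{0\}$ on which $\mathcal LG_c\ge c$. The last two paragraphs and compactness show that $h'\Omega h$ is bounded away from zero on $(\mathcal E\cap\{w>0\})\setminus\mathcal V$. Choose $K$ so that $K\,h'\Omega h\ge10$ there. Let $G_0$ be a multiple of $G_c$ with $\mathcal LG_0\ge10$ on $\mathcal V$. The required inequality holds both on $\mathcal V$ and off it. ■

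**Lemma 2** *For $n\ge C$ and every $\rho\in\mathcal E$ with $d>0$, writing $w=w(\rho)$,*
$$E\left[G(\hat\rho)'(\hat\rho-\rho)\right]\ge\frac{w^K}{2n},\qquad E|G(\hat\rho)|^2\le Cw^K,\qquad E\left[w(\hat\rho)^{2K}\right]\le Cw^{2K}.$$

**Proof.** Let $nW$ be a $3\times3$ Wishart matrix with $n$ degrees of freedom and identity scale. Then $\hat\rho$ is distributed as $\rho(W)$, where
$$\rho_i(W)=\frac{v_j'Wv_k}{(v_j'Wv_j\;v_k'Wv_k)^{1/2}} .$$
Let $\kappa$ be the condition number of $W$. We have $\kappa\le tr(W)\,tr(W^{-1})$ and $n/(W^{-1})_{ii}\sim\chi^2_{n-2}$. Hence any fixed moment of $\kappa$ is bounded for large $n$.

If the columns of $Q_i$ are an orthonormal basis for the span of $v_j$ and $v_k$, then
$$1-\rho_i(W)^2=a_ib_i(W),\qquad b_i(W)=\frac{\det(Q_i'WQ_i)}{v_j'Wv_j\;v_k'Wv_k}\in[\kappa^{-2},\kappa^2].$$
Thus $w(\rho(W))\le\kappa^6w$. Since $|G|\le Cw^{K-1}$ on $\mathcal E$ and $K\ge2$, the second and third assertions follow.

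Put $e_i(W)=[\rho_i(W)-\rho_i]/a_i$. If $a_i\kappa^2\le1/2$, then $\rho_i(\cdot)^2\ge1/2$ along the segment from $I$ to $W$. In that case $\rho_i(W)$ has the sign of $\rho_i$, and
$$e_i(W)=\frac{1-b_i(W)}{\rho_i(W)+\rho_i}.$$
Otherwise $|e_i|\le2/a_i\le4\kappa^2$. So $|e_i|\le4\kappa^2$ in all cases.

On the ball $\|W-I\|\le1/2$ we have $\kappa\le3$. There the functions $\rho_i(W)$, $b_i$, $1/b_i$ and $e_i$ have derivatives up to order three bounded by an absolute constant. For $e_i$, use the last display if $a_i\le1/18$ and the definition otherwise.

Now let
$$F(W)=G(\rho(W))'[\rho(W)-\rho].$$
The contribution of $w^Kh$ to $F$ is
$$-2w^K(b_1b_2b_3)^K\sum_i\rho_i(W)\,e_i/b_i .$$
The contribution of $G_0$ vanishes unless $\kappa^6w\ge c$. Hence $|F|\le Cw^K\kappa^{6K+4}$ everywhere, and the derivatives of $F$ up to order three are at most $Cw^K$ on the ball. It follows that, for all $W$, $F$ differs from its second-order Taylor polynomial at $I$ by at most
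$$Cw^K\kappa^{6K+4}\|W-I\|^3 .$$
The expectation of this bound is at most $Cw^Kn^{-3/2}$. By the bias and covariance formulae stated above, the expectation of the Taylor polynomial is $n^{-1}\mathcal LG(\rho)$. Lemma 1 completes the proof. ■

The same representation gives $|\rho_i(W)-\rho_i|\le C\|W-I\|$ for all $W$. Together with the second-order expansion and Bernstein's inequality, this yields the following standard bounds, uniformly in $R$:
$$E(\hat\rho_{ij}-\rho_{ij})^2=\frac{(1-\rho_{ij}^2)^2}n+O(n^{-3/2}),\qquad E(\hat\rho_{ij}-\rho_{ij})^4\le\frac C{n^2},\tag{A.4}$$
$$\Pr\left(|\hat\rho_{ij}-\rho_{ij}|>t\right)\le Ce^{-cnt^2}\quad\text{for }t>0.\tag{A.5}$$

**Lemma 3** *Let $\bar w$ be the average of $w(\rho_\tau)$ over all triples $\tau$. If $c_0$ is small enough and $n\ge C$, then*
$$\mathcal R(\hat R^\circ)\le\mathcal R(\hat R)-c\,\frac{N^2}{n^2}\bar w^K,\qquad\|\hat R^\circ-\hat R\|_F\le\frac{CN}n .$$

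**Proof.** By Lemma 2, for small $c_0$ and each triple,
$$E\left|\hat\rho_\tau-\frac{c_0}nG(\hat\rho_\tau)-\rho_\tau\right|^2\le E|\hat\rho_\tau-\rho_\tau|^2-\frac{c_0}{2n^2}w(\rho_\tau)^K .$$
Each off-diagonal element of $\hat R^\circ$ is the average of the $N-2$ corrected values supplied by the triples that contain it. By convexity,
$$\mathcal R(\hat R^\circ)\le\mathcal R(\hat R)-\frac{c_0}{n^2(N-2)}\sum_\tau w(\rho_\tau)^K .$$
Jensen's inequality gives the first assertion. The second holds because $G$ is bounded. ■

### A.2 Lemma and proofs for the safeguarded estimator

We use three standard facts. Let $Z$ be an $N\times j$ matrix of independent standard normal variates.

First, for a locally Lipschitz function $F$ and $r\ge2$ (Pisier (1986)),
$$\|F(Z)-EF(Z)\|_{L^r}\le C\sqrt r\,\big\|\,|\nabla F(Z)|\,\big\|_{L^r}.\tag{A.6}$$
Second, $E\|R^{1/2}Z\|\le C(\sqrt N+\sqrt{j\|R\|})$ by Chevet's inequality (Vershynin (2018)). Third, let $S$ be the second moment matrix of $j\ge\ell$ independent $N(0,\Theta)$ vectors, and let $A$ be a fixed symmetric matrix. The chi-square inequality of Laurent and Massart (2000), applied to the positive and negative eigenvalues of $\Theta^{1/2}A\Theta^{1/2}$, shows that with probability at least $1-Ce^{-12\ell}$,
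$$|\langle A,S-\Theta\rangle|\le C\|\Theta\|\,\|A\|_F\sqrt{\ell/j}.\tag{A.7}$$

**Lemma 4** *Under Assumptions 1 and 2 there is, for each $\Sigma$, an event $\mathcal B$ with $\Pr(\mathcal B)\le Ce^{-12\ell}$ outside which*
$$\|R\|/4\le\|\hat R\|\le C(\|R\|+N/n).\tag{A.8}$$
*If $\|R\|\le4\omega N$, then outside $\mathcal B$ we also have*
$$\big|\,\|\hat R^\circ-R\|_F-u\,\big|\le\varepsilon u,\qquad\big|\sqrt{U_+}-\|\check R-R\|_F\big|\le\varepsilon u.\tag{A.9}$$

**Proof.** The matrices $\hat R$, $\hat R^\circ$, $S_1$ and $S_2$ do not depend on the units of measurement, and $\check R$ is an arbitrary function of the training sample. We may therefore take $\Sigma=R$. Put $\lambda=\|R\|$. The event $\mathcal B$ is the union of the finitely many exceptional events below, each of probability at most $Ce^{-12\ell}$.

Let $S=j^{-1}R^{1/2}ZZ'R^{1/2}$ with $j\in\{n,n_1,n_2\}$, so that $j\ge12\ell$. The function $\|S\|^{1/2}$ is $\sqrt{\lambda/j}$-Lipschitz in $Z$. By (A.6) and Chevet's inequality, its $L^{12\ell}$ norm is at most $C(\lambda+N/j)^{1/2}$. Markov's inequality gives
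$$\|S\|\le C(\lambda+N/j).\tag{A.10}$$

The function $\|S-R\|_F$ has gradient of norm at most $2(\lambda\|S\|/j)^{1/2}$, and its second moment is $(N^2+\|R\|_F^2)/j$. Applying (A.6) with $r=2$ and $r=12\ell$ gives
$$\left|\,\|S-R\|_F-\sqrt{\frac{N^2+\|R\|_F^2}j}\,\right|\le C\sqrt{\frac{\ell\lambda(\lambda+N/j)}j}.\tag{A.11}$$

For $j\in\{n,n_1\}$, all the $S_{ii}$ lie in $[1/2,2]$ except with probability $2Ne^{-cj}\le e^{-12\ell}$. Also $v'Sv\ge\lambda/2$ for a leading unit eigenvector $v$ of $R$. With (A.10) and $j=n$, these facts prove (A.8).

From now on let $\lambda\le4\omega N$. We choose $C_1\ge1/c_1$, so that $1/n\le\omega$.

*Effect of standardisation.* Let $j\in\{n,n_1\}$, $\Lambda=\mathrm{diag}(S_{ii}^{-1/2})$ and $g^2=\sum_i(S_{ii}^{1/2}-1)^2$. The function $g$ is $\sqrt{\lambda/j}$-Lipschitz and $Eg^2\le2N/j$. Hence $g^2\le C(N+\ell\lambda)/n$.

Let $M$ be positive semi-definite with $M_{ii}\le2$ and $\|M\|\le C\omega N$. Its rows have squared length $(M^2)_{ii}\le2\|M\|$. Therefore
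$$\|\Lambda M\Lambda-M\|_F\le Cg\|M\|^{1/2}\le Cu\sqrt{\omega+\ell\omega^2}\le C\sqrt{c_1}\,\varepsilon u.\tag{A.12}$$

*First inequality in (A.9).* Take $j=n$, so that $\hat R=\Lambda S\Lambda$. Since $\|R\|_F^2\le\lambda N$, (A.11) gives
$$\big|\,\|S-R\|_F-u\,\big|\le Cc_1\varepsilon^3u .$$
Apply (A.12) with $M=S$, and recall from Lemma 3 that $\|\hat R^\circ-\hat R\|_F\le Cu/\sqrt n$. The three errors sum to at most $\varepsilon u$ when $c_1$ is small and $C_1$ is large.

*Second inequality in (A.9).* Let $\Lambda$ now refer to the training sample, and condition on that sample. The scaled validation vectors are independent $N(0,\Theta)$, where $\Theta=\Lambda R\Lambda$ and $\|\Theta\|\le2\lambda$. Put $\Delta=\Theta-\check R$ and $W_i=S_i-\Theta$. Then
$$U-\|\Delta\|_F^2=\langle\Delta,W_1\rangle+\langle\Delta+W_1,W_2\rangle .$$
By (A.11) with $j=n_2$, and $\|\Lambda\|^2\le2$, we have $\|W_1\|_F\le CN/\sqrt{n_2}$. Apply (A.7) to the first term, and then to the second term conditionally on $W_1$. This gives
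$$\big|U-\|\Delta\|_F^2\big|\le C\lambda\sqrt{\frac\ell{n_2}}\left(\|\Delta\|_F+\frac N{\sqrt{n_2}}\right)\le\alpha\|\Delta\|_F+\alpha^2,$$
where $\alpha=C\sqrt{c_1}\,\varepsilon u$. It follows that $\big|\sqrt{U_+}-\|\Delta\|_F\big|\le2\alpha$. Finally, (A.12) with $M=R$ gives $\|\Theta-R\|_F\le C\sqrt{c_1}\,\varepsilon u$. The claim follows for small $c_1$. ■

**Proof of Theorem 1.** If $\|R\|>4\omega N$, then (A.8) shows that $\mathcal A\subset\mathcal B$. If $\|R\|\le4\omega N$, then on $\mathcal A\setminus\mathcal B$, by (2) and (A.9),
$$\|\tilde R-R\|_F\le\|\tilde R-\check R\|_F+\sqrt{U_+}+\varepsilon u\le(1-\varepsilon)u\le\|\hat R^\circ-R\|_F.\tag{A.13}$$
The loss of $\tilde R$ is at most $4N^2$. In both cases, therefore,
$$\mathcal R(\hat R_S)\le\mathcal R(\hat R^\circ)+4N^2\Pr(\mathcal A\cap\mathcal B).\tag{A.14}$$

The gain in Lemma 3 tends to zero as $\bar w\to0$, so we need a bound on $\Pr(\mathcal A\cap\mathcal B)$ that does the same. On $\mathcal A$ we have $\|\hat R\|_F^2\le\omega N^2$, so the average of $\hat\rho_{ij}^2$ over $i\ne j$ is at most $\omega$. Since $w(\rho)\ge1-|\rho|^2$, the average of $w(\hat\rho_\tau)$ over triples is then at least $1-3\omega\ge1/2$. The inequalities of Markov and Minkowski, with the last assertion of Lemma 2, give $\Pr(\mathcal A)\le C\bar w^{2K}$. Hence
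$$\Pr(\mathcal A\cap\mathcal B)\le\sqrt{\Pr(\mathcal A)\Pr(\mathcal B)}\le C\bar w^Kn^{-6}.$$
Combining this with (A.14) and Lemma 3,
$$\mathcal R(\hat R_S)\le\mathcal R(\hat R)-N^2\bar w^K\left(cn^{-2}-Cn^{-6}\right).$$
Positive definiteness of $\Sigma$ implies $\bar w>0$, and the last factor is positive when $C_1$ is large. ■

**Proof of Theorem 2.** For small $c_2$ and large $C_1$, condition (5) implies $\|R\|\le4\omega N$. By (A.8) it also implies $\|\hat R\|\le\omega N$ outside $\mathcal B$.

Work outside $\mathcal B$. If $V\le(1-3\varepsilon)u$, then (A.9) shows that $\mathcal A$ occurs, so $\hat R_S=\tilde R$. Whatever the value of $V$, (A.9) and (A.13) give $\|\hat R_S-R\|_F\le(1+\varepsilon)u$.

On $\mathcal B$ the loss is at most $CN^2$. Since $n\le e^\ell$ and $\ell$ is large, we have $\Pr(\mathcal B)\le e^{-10\ell}$ and $CN^2\Pr(\mathcal B)\le u^2e^{-10\ell}$. This proves (6).

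If $\tilde R=\check R$, then $V=\|\check R-R\|_F$, and outside $\mathcal B$
$$\|\hat R_S-R\|_F^2\le\left(\frac{1+\varepsilon}{1-3\varepsilon}\right)^2\min(V^2,u^2)\le(1+15\varepsilon)\min(V^2,u^2).$$
Taking expectations proves (7). ■

**Proof of Corollary 1.** Safety follows from Theorem 1. In the rest of this proof, constants may depend on $p$. Since $\|R\|\le m_N+1$, condition (5) holds when $c_p$ is small. Also $V\le\|\tilde R-R\|_F+2\|\check R-R\|_F$. By (6), it suffices to show that an MT estimator with $j\in\{n,n_1\}$ degrees of freedom has error above $u/5$ with probability at most $C(m_N+1)\ell^3/N^2$.

We have $b_N^2\le C\ell$. By (A.5), except with probability $N^{-2}$, every element of the estimator has error at most $C\sqrt{\ell/n}$. Its loss is then at most
$$\frac{C\ell}n\,(m_NN+2F),$$
where $F$ is the number of retained pairs with $\rho_{ij}=0$.

When $\rho_{ij}=0$, the sample correlation is distributed as a coordinate of a uniform point on the unit sphere in $\mathbb R^j$. The spherical cap bound (Ball (1997), Lemma 2.2) shows that the pair is retained with probability at most
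$$2\exp\left(-\frac{jb_N^2}{2(j+1)}\right)\le Ce^{-b_N^2/2}\le C(1+b_N)[1-\Phi(b_N)]\le\frac{C\sqrt\ell}N .$$
Hence $EF\le CN\sqrt\ell$.

The decisions on two pairs are independent unless a variable in one pair equals, or is correlated with, a variable in the other. Each pair thus has at most $2(m_N+1)N$ dependent pairs, and
$$Var(F)\le2(m_N+1)N\,EF\le C(m_N+1)N^2\sqrt\ell .$$
For small $c_p$, a loss above $u^2/25$ requires $F-EF\ge cN^2/\ell$. Chebyshev's inequality gives the stated probability. ■

### A.3 Proofs of the theorem and corollary for the lower bound

**Proof of Theorem 3.** Divide the variables into $q$ groups whose sizes differ by at most one, and let $H$ be the $N\times q$ membership matrix. Then $\|H\|^2\le2N/q$, and at least $N^2/3$ ordered pairs of variables belong to different groups.

For a $q\times q$ positive definite matrix $\Gamma$ and $0<\eta\le1/10$, consider the model
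$$y_t=H\xi_t+\sqrt\eta\,\epsilon_t,\qquad\xi_t\sim N(0,\Gamma),\quad\epsilon_t\sim N(0,I_N),$$
with all these vectors independent. Thus $\Sigma=H\Gamma H'+\eta I_N$. Let $S=n^{-1}\sum_t\xi_t\xi_t'$, and put
$$\bar R=H\,\mathrm{corr}(\Gamma)H',\qquad\bar R_n=H\,\mathrm{corr}(S)H'.$$
As $\eta\to0$, we have $R\to\bar R$ and $\hat R\to\bar R_n$ almost surely.

Let $\mathcal K=\{\Gamma:\|\Gamma-I\|\le1/10\}$ and $\varsigma^2=(\log n)/(8n)$. Let $\mathcal G$ be a maximal subset of $\mathcal K$ whose points are at least $\varsigma$ apart in Frobenius norm. We take
$$\mathcal S=\{H\Gamma H'+\eta I_N:\Gamma\in\mathcal G\},$$
where $\eta$ is chosen below and depends only on $N$, $n$ and $q$. On $\mathcal S$ we have $\|R\|\le(2.2N/q+\eta)/0.9\le3N/q$.

*Step 1: an accurate estimator on $\mathcal S$.* Select one variable from each group. Let $S^*$ be their second moment matrix over $t\le\lceil n/2\rceil$, less $\eta I_q$. Let $\Gamma^*$ be a point of $\mathcal G$ nearest to $S^*$, and put $\check R=\mathrm{corr}(H\Gamma^*H'+\eta I_N)$.

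If $\Gamma\in\mathcal G$, then $\|\Gamma^*-\Gamma\|_F\le2\|S^*-\Gamma\|_F$, and $\Gamma^*=\Gamma$ unless $\|S^*-\Gamma\|_F\ge\varsigma/2$. Hence
$$E\|\Gamma^*-\Gamma\|_F^2\le16\varsigma^{-2}E\|S^*-\Gamma\|_F^4\le\frac{Cq^4}{n\log n}.$$
On $\mathcal K$, standardisation is Lipschitz in Frobenius norm with an absolute constant, so $\|\check R-R\|_F\le C(N/q)\|\Gamma^*-\Gamma\|_F$. This proves the first assertion.

*Step 2: a safe estimator is close to $\bar R_n$ on average.* Let $\delta$ be safe. Truncating its elements to $[-1,1]$ can only lower its risk, so we assume that this has been done.

Let $\nu=\lceil n^{1/4}\rceil$, so that $q^2\le\nu$ for large $n$. Give $\Gamma^{-1}$ the Wishart prior with $\nu$ degrees of freedom and mean $I_q$. Write $E_\pi$ for expectation over both the prior and the data. Since $E_\pi\|\Gamma^{-1}-I\|_F^2=q(q+1)/\nu$, the set $\mathcal K$ has prior probability at least $1/2$ for large $n$.

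Given all the $\xi_t$ and $\epsilon_t$, the matrix $\Gamma$ is distributed as a scalar multiple of $\Psi^{1/2}W^{-1}\Psi^{1/2}$. Here $\Psi=\nu I+nS$, and $(n+\nu)W$ is a standard Wishart matrix with $n+\nu$ degrees of freedom. Each element of $\mathrm{corr}(\Gamma)$ is a bounded function of $W$, with first and second derivatives bounded by an absolute constant on $\|W-I\|\le1/2$. Its posterior mean therefore differs from the corresponding element of $\mathrm{corr}(\Psi)$ by at most $CE\|W-I\|^2\le Cq^2/n$. Moreover,
$$|\mathrm{corr}(\Psi)_{ab}-\mathrm{corr}(S)_{ab}|\le\frac\nu{2n}\left(S_{aa}^{-1}+S_{bb}^{-1}\right).$$
We have $E_\pi S_{aa}^{-2}\le C$, because $1/\Gamma_{aa}\le(\Gamma^{-1})_{aa}$. It follows that
$$E_\pi\big\|E(\bar R\mid\xi,\epsilon)-\bar R_n\big\|_F^2\le CN^2n^{-3/2}.\tag{A.15}$$

By safety and bounded convergence, we can choose $\eta$, independently of $\delta$, so small that
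$$E_\pi\|\delta-\bar R\|_F^2\le E_\pi\|\bar R_n-\bar R\|_F^2+N^2n^{-3/2}.$$
Let $D=E_\pi\|\delta-\bar R_n\|_F^2$. Expand the left side around $\bar R_n$, condition on $(\xi,\epsilon)$, and use (A.15). This gives
$$D\le2E_\pi\langle\delta-\bar R_n,\bar R-\bar R_n\rangle+N^2n^{-3/2}\le C\sqrt{DN^2n^{-3/2}}+N^2n^{-3/2}.$$
Therefore
$$D\le CN^2n^{-3/2}.\tag{A.16}$$

*Step 3: accuracy on $\mathcal S$ contradicts (A.16).* For $\Gamma\in\mathcal K$, (A.4) gives $E\|\bar R_n-\bar R\|_F^2\ge cu^2$ and $E\|\bar R_n-\bar R\|_F^4\le Cu^4$. By the Paley–Zygmund inequality there is an absolute constant $c_3>0$ such that
$$\Pr\left(\|\bar R_n-\bar R\|_F\ge3c_3u\right)\ge2c_3 .$$
Decrease $\eta$, if necessary, so that $\|R-\bar R\|_F\le c_3u$ on $\mathcal K$.

Suppose that $\mathcal R(\delta)\le c_3^3u^2$ throughout $\mathcal S$. By Markov's inequality, the event
$$\mathcal F=\{\|\delta-\bar R_n\|_F\ge c_3u\}$$
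then has probability at least $c_3$ under every $\Gamma_0\in\mathcal G$.

Each $\Gamma\in\mathcal K$ lies within $\varsigma$ of some $\Gamma_0\in\mathcal G$. Let $\theta_1,\dots,\theta_q$ be the eigenvalues of $\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}-I$, so that $\sum_i\theta_i^2\le2\varsigma^2$. The likelihood ratio of $\Gamma_0$ to $\Gamma$, based on $(\xi,\epsilon)$, has second moment under $\Gamma$ equal to
$$\prod_i(1-\theta_i^2)^{-n/2}\le e^{2n\varsigma^2}=n^{1/4}.$$
The Cauchy–Schwarz inequality gives $\Pr_\Gamma(\mathcal F)\ge c_3^2n^{-1/4}$. Integrating over $\mathcal K$,
$$D\ge\tfrac12c_3^4N^2n^{-5/4},$$
which contradicts (A.16) for $n\ge C$. Hence $\max_{\mathcal S}\mathcal R(\delta)>c_3^3u^2$. ■

**Proof of Corollary 2.** For (i), take $\ell=\log n$, and let $\varepsilon\to0$ slowly enough for Assumption 2 to hold and for (5) to hold throughout $\mathcal C$. Symmetrise $\check R$ and truncate its elements to $[-1,1]$, which cannot increase its loss. Then apply Theorem 1 and (7) with $\tilde R=\check R$. The remainder is $N^2n^{-11}\le N^2T^{-10}$ for large $T$.

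For (ii), apply Theorem 3 with $q=\max\{2,\lceil3N/\theta\rceil\}$. Then $q\le N$, $3N/q\le\theta$ and $q^2=o(\log n)$. ■
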